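# A Robust Quantum Sanov Theorem on von Neumann Algebras

Claude

*Autonomous unpublished manuscript*

**Abstract.** We extend the quantum Sanov theorem to norm-separable sets $\Psi$ of normal states on an arbitrary von Neumann algebra, and to composite, correlated references. The reference is either a stationary product state or a sequence of convex sets. In the second case, each $\psi\in\Psi$ must have finite entropy relative to a state with which sites of the reference may be overwritten. Every rate below the infimum over $\Psi$ of the regularised relative entropy is attained by a single sequence of projections, and no rate above it is. The projections miss each state of $\Psi$ with exponentially small probability. This remains true when every site is slightly perturbed and a small positive fraction of the sites, depending on the state, is corrupted arbitrarily. Examples show that neither separability nor finite entropy can be omitted, and that in infinite dimension the limiting rate itself need not be attained.

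## 1 Introduction

This article asks how much of the quantum Sanov theorem survives when the single system is infinite-dimensional, the reference is correlated, and the source is only approximately the one it is supposed to be.

The quantum Stein lemma [3, 4] says that typical subspaces of a product state can be chosen so that their weight under a second product state decays at the rate given by the relative entropy. Hayashi [5] found an optimal measurement that does not depend on the first state. Bjelaković, Deuschel, Krüger, Seiler, Siegmund-Schultze and Szkoła [1] proved the corresponding Sanov theorem: on a finite-dimensional algebra, one sequence of subspaces serves a whole set $\Psi$ of states, at the smallest of their individual rates. Extensions to correlated and to arbitrarily varying sources appear in [2, 6].

A second line of work replaces the reference state by a convex family, such as the separable states. The resulting generalised Stein lemma was formulated by Brandão and Plenio [7] and proved by Hayashi and Yamasaki [8] and by Lami [9]. In finite dimension it has been combined with composite null hypotheses by Lami, Regula and Takagi [10], and with almost i.i.d. sources and more general classes of sources in [11, 12, 13]. Exponential decay of both errors is studied by Grinko and Lami [14]. Gao [15] proved the generalised Stein lemma on arbitrary von Neumann algebras, for convex families closed under tensor products. In his theorem the null hypothesis is one known state of finite relative entropy, and the probability of missing it is shown to tend to zero, without a rate.

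We prove a Sanov theorem that joins these two lines on an arbitrary von Neumann algebra. The null hypothesis is any norm-separable set of normal states. Below the optimal rate both errors are exponentially small. The test also accepts a norm neighbourhood of each null state, even though such a neighbourhood may contain states of infinite relative entropy, and it tolerates a positive fraction of corrupted sites. No energy constraint is imposed.

For a composite reference we assume convexity, stability under overwriting sites with a fixed state $\tau$, and finite entropy of the null state relative to $\tau$. Stability under overwriting is also assumed in [12], and stability under noise is the basis of the classical result [16]. We do not assume closure under tensor products or permutations. Our hypotheses and those of [8, 15] are therefore not comparable, but both cover the families of Brandão and Plenio. For a product reference no entropy condition is needed.

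The proof uses several known ideas. Postselecting some of the sites on a purification goes back to [7]. Overwriting a few sites to improve an approximation is the blurring idea of [9], developed further in [10, 14]. Low-degree approximation of a point mass is a standard tool [17], and we make no claim to its use in this context. The difficulty specific to infinite dimension is the cost of overwriting. Finite relative entropy only lets us insert an approximation of the null state with squared error $\varepsilon$ at an entropy cost $o(1/\varepsilon)$ per site. We therefore need a polynomial whose degree is *linear* in the number $\varepsilon n$ of defects, whereas uniform approximation needs degree of order $\sqrt\varepsilon\,n$. A random partition of the sites makes linear degree possible.

One feature of [1] is lost: the limiting rate is in general only a supremum. This is shown in the last section, together with examples concerning the hypotheses.

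## 2 A robust version of the quantum Sanov theorem

Let $\mathcal M$ be a von Neumann algebra and $\mathcal S(\mathcal M)$ its set of normal states, with the norm topology. For $K\subseteq[n]=\{1,\dots,n\}$, let $\mathcal M^K$ be the spatial tensor product of copies of $\mathcal M$ indexed by $K$, and put $\mathcal M^{(n)}=\mathcal M^{[n]}$. The restriction of a functional $\rho$ to $\mathcal M^K$ is $\rho_K$. A *test* is an operator $0\le a\le 1$.

Logarithms are natural and $h$ is the binary entropy. We write $S(\psi,\varphi)$ for Araki's relative entropy, which for density operators is $\operatorname{tr}D_\psi(\log D_\psi-\log D_\varphi)$.

The result to be extended is the following.

**Theorem 2.1 ([1]).** *Let $\dim\mathcal M<\infty$, $\varphi\in\mathcal S(\mathcal M)$ and $\Psi\subseteq\mathcal S(\mathcal M)$. There are projections $p_n\in\mathcal M^{(n)}$ with $\psi^{\otimes n}(p_n)\to1$ for all $\psi\in\Psi$ and*
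$$-\tfrac1n\log\varphi^{\otimes n}(p_n)\to\inf_{\psi\in\Psi}S(\psi,\varphi).$$
*No larger rate is possible.*

A *reference family* is a sequence $\Phi=(\Phi_n)$ of nonempty convex sets $\Phi_n\subseteq\mathcal S(\mathcal M^{(n)})$. Put
$$\Phi_n(a)=\sup_{\sigma\in\Phi_n}\sigma(a),\qquad S(\rho,\Phi_n)=\inf_{\sigma\in\Phi_n}S(\rho,\sigma),$$
$$s(\psi,\Phi)=\liminf_{n\to\infty}\tfrac1nS(\psi^{\otimes n},\Phi_n),\qquad s(\Psi,\Phi)=\inf_{\psi\in\Psi}s(\psi,\Phi).$$
For $\Phi_n=\{\varphi^{\otimes n}\}$ we have $s(\psi,\Phi)=S(\psi,\varphi)$.

Let $\tau\in\mathcal S(\mathcal M)$ and $0<c\le1$. A set $F\subseteq\mathcal S(\mathcal M^{(n)})$ is *$(\tau,c)$-stable* if for all $\sigma\in F$ and $I\subseteq[n]$ there is $\sigma'\in F$ with
$$c^{|I|}\,\tau^{\otimes I}\otimes\sigma_{[n]\setminus I}\le\sigma'.$$
A state $\psi$ is *$\Phi$-regular* if there are $\tau$ and $c$ such that $S(\psi,\tau)<\infty$ and every $\Phi_n$ is $(\tau,c)$-stable. If $\Phi$ is closed under tensor products, restrictions and permutations, as in [7], then every $\psi$ with $S(\psi,\Phi_1)<\infty$ is regular, with $c=1$.

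Next we describe the perturbations that the projections must tolerate. Let $\mathcal P_n(\psi,\delta)$ be the set of all $\rho\in\mathcal S(\mathcal M^{(n)})$ for which there is a set $K$ with
$$|K|\ge(1-\delta)n,\qquad \rho_K=\bigotimes_{i\in K}\chi_i,\qquad \|\chi_i-\psi\|\le\delta\quad(i\in K).$$
The other sites are unrestricted and may be entangled with those in $K$. A sequence $(p_n)$ is *robustly typical* for $\psi$ if there is $\delta>0$ such that, for all large $n$,
$$\rho(p_n)\ge1-e^{-\delta n}\qquad\text{for all }\rho\in\mathcal P_n(\psi,\delta).$$

**Theorem 2.2 (Robust quantum Sanov theorem).** *Let $\mathcal M$ be a von Neumann algebra, $\Phi$ a reference family, and $\Psi\subseteq\mathcal S(\mathcal M)$ nonempty and norm-separable. Assume that*

*(a) every $\psi\in\Psi$ is $\Phi$-regular, or*

*(b) $\Phi_n=\{\varphi^{\otimes n}\}$ for some $\varphi\in\mathcal S(\mathcal M)$.*

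*Then the following hold.*

1. *Let $r\ge0$ satisfy $r<s(\psi,\Phi)$ for all $\psi\in\Psi$. There are projections $p_n\in\mathcal M^{(n)}$, robustly typical for every $\psi\in\Psi$, with $\Phi_n(p_n)\le e^{-nr}$ for all $n$.*
2. *If $\psi\in\Psi$ and tests $a_n$ satisfy $\liminf_n\psi^{\otimes n}(a_n)>0$, then*
$$-\log\Phi_n(a_n)\le S(\psi^{\otimes n},\Phi_n)+o(n).$$
3. *If $\Psi$ is $\sigma$-compact, there are projections $p_n$ with $\psi^{\otimes n}(p_n)\to1$ for all $\psi\in\Psi$ and*
$$\liminf_n\,-\tfrac1n\log\Phi_n(p_n)=s(\Psi,\Phi).$$

Thus $s(\Psi,\Phi)$ is the supremum of the separation rates, whether or not robustness is required. In finite dimension every set $\{\psi:S(\psi,\varphi)\ge R\}$, $R\le\infty$, is $\sigma$-compact, so parts 2 and 3 contain Theorem 2.1. In part 1, the convergence $\psi^{\otimes n}(p_n)\to1$ is exponential and uniform on each compact subset of $\Psi$, by a finite covering.

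If $\mathcal M$ has separable predual, we may take for $\Psi$ all regular states with $s(\psi,\Phi)>r$. The projections then depend only on $\Phi$ and $r$. For example, let $\mathcal M=B(\mathcal H_A\otimes\mathcal H_B)$ with separable Hilbert spaces, and let $\Phi_n$ be the separable states. Then one sequence of tests, with false alarm probability at most $e^{-nr}$, robustly detects every state whose regularised relative entropy of entanglement lies in $(r,\infty)$.

The corrupted sites may even be chosen by an adversary who first measures a purification. The resulting state is a sum, over sets $K$ with $|K|\ge(1-\delta')n$, of positive functionals $\rho^K$ with $(\rho^K)_K\le\psi^{\otimes K}$. For $\delta'\le\min(\delta,1/2)$, each summand is dominated by a member of $\mathcal P_n(\psi,\delta)$. The error is then at most $e^{n(h(\delta')-\delta)}$, which is exponentially small if $\delta'$ is small enough.

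The proof of Theorem 2.2 rests on a classical lemma.

**Lemma 2.3.** *Let $0<t<1/2$, $x=(1-2t)/(1-t)$ and $\ell\in\mathbb N$. There is a polynomial*
$$q(k)=\sum_{j=0}^\ell\gamma_j\binom kj,\qquad\sum_j|\gamma_j|\le\ell+1,$$
*with the following property. Put the sites of $[n]$ independently into sets $K,L,E$ with probabilities $1-2t,\,t,\,t$. Then for every $J\subseteq[n]$,*
$$\mathbb E\Big[\mathbf 1_{J\cap L=\emptyset}\,\big|q(|J\cap K|)-\mathbf 1_{J\cap K=\emptyset}\big|^2\Big]\le x^\ell .$$

**Proof.** Define the coefficients by
$$\sum_j\gamma_jw^j=(1-x)\sum_{i=0}^\ell\big(x-(1-x)w\big)^i=\frac{1-(x-(1-x)w)^{\ell+1}}{1+w}.$$
The absolute values of the coefficients of each power $(x-(1-x)w)^i$ sum to one. This gives the bound on $\sum|\gamma_j|$.

Substitute $w=\sqrt x z/(1-\sqrt x z)$. Since $\sum_k\binom kj(\sqrt xz)^k=w^j(1+w)$, we obtain
$$\sum_{k\ge0}q(k)x^{k/2}z^k=1-x^{(\ell+1)/2}\Big(\frac{\sqrt x-z}{1-\sqrt xz}\Big)^{\ell+1}.$$
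The last fraction has modulus one on the unit circle. Cauchy's estimate gives
$$|q(k)-\mathbf 1_{k=0}|^2\le x^{\ell+1-k}\qquad(k\ge0).$$
Finally,
$$\mathbb E\big[\mathbf 1_{J\cap L=\emptyset}\,x^{-|J\cap K|}\big]=\big(t+(1-2t)/x\big)^{|J|}=1.\qquad\Box$$

## 3 Proof of the robust quantum Sanov theorem

We first list the known results that we use. Relative entropy is monotone under restriction, additive on product states, jointly convex and jointly lower semicontinuous. If $\sigma'\ge c\sigma$, then $S(\rho,\sigma')\le S(\rho,\sigma)+\log(1/c)$. For a finite probability vector $\lambda$ with Shannon entropy $H(\lambda)$, Donald's identity gives
$$S\Big(\sum_j\lambda_j\rho_j,\sigma\Big)\ge\sum_j\lambda_jS(\rho_j,\sigma)-H(\lambda).\tag{1}$$
For these facts see [18, Chapter 5].

For normal states $\rho,\sigma$ put
$$T_{\rho,\sigma}(y)=\max_{0\le a\le1}\big(\rho(a)-e^y\sigma(a)\big)=(\rho-e^y\sigma)_+(1).$$
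This function is nonincreasing, with values in $[0,1]$. Frenkel's formula [19], proved for arbitrary von Neumann algebras in [20, Theorem 3.19] and [21, Theorem 6.5], states that
$$S(\rho,\sigma)=\int_0^\infty T_{\rho,\sigma}(y)\,dy+\int_0^\infty e^{-y}T_{\sigma,\rho}(y)\,dy .$$
Hence
$$\int_0^\infty T_{\rho,\sigma}\le S(\rho,\sigma)\le1+\int_0^\infty T_{\rho,\sigma}.\tag{2}$$

We represent $\mathcal M$ in standard form on $\mathcal H$. Every normal state $\chi$ is implemented by a vector $\xi_\chi$ in the natural cone, and $\|\xi_\chi-\xi_\psi\|^2\le\|\chi-\psi\|$ [22]. For any vector $v$, write $\omega_v=\langle v,\cdot\,v\rangle$. The Cauchy–Schwarz inequality gives
$$\omega_{\sum_j d_jv_j}\le\Big(\sum_j|d_j|\Big)\sum_j|d_j|\,\omega_{v_j}.\tag{3}$$

The next two lemmas are versions of the smoothing lemma of Datta and Renner [23] and of the quantum OR bound [24].

**Lemma 3.1.** *Let a unit vector $\zeta$ implement $\rho$ in a normal representation. For every normal state $\sigma$ and every real $y$, one can write $\zeta=v+w$ with $\omega_v\le e^y\sigma$ and $\|w\|^2\le T_{\rho,\sigma}(y)$.*

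**Proof.** Put $\alpha=e^y\sigma$ and $\beta=(\rho-\alpha)_+$, with GNS vectors $\xi_\alpha,\xi_\beta$. Since $\rho\le\alpha+\beta$, the map $a(\xi_\alpha\oplus\xi_\beta)\mapsto a\zeta$ is contractive. Extend it by zero on the orthogonal complement of its domain. The extension $W$ intertwines the representations. Take $v=W(\xi_\alpha\oplus0)$ and $w=W(0\oplus\xi_\beta)$. $\Box$

**Lemma 3.2.** *Let $a_j$ be finitely many tests and let $\mu_j>0$. Let $p$ be the spectral projection of $\sum_j\mu_ja_j$ for $[1,\infty)$. Then $p\le\sum_j\mu_ja_j$, and for every state $\rho$ and every $j$,*
$$\rho(1-p)\le2/\mu_j+2\rho(1-a_j).$$

**Proof.** The first assertion is clear. We have $(1-p)a_j^2(1-p)\le1/\mu_j$. Hence a vector $\zeta$ implementing $\rho$ satisfies
$$\|(1-p)\zeta\|\le\|(1-p)a_j\zeta\|+\|(1-a_j)\zeta\|\le\mu_j^{-1/2}+\rho(1-a_j)^{1/2}.\qquad\Box$$

Finite relative entropy enters through the following approximation.

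**Lemma 3.3.** *Let $S(\psi,\tau)<\infty$ and $0<t<1/4$. For all large $u$ there is a unit vector $\xi_u\in\mathcal H$, with state $\psi_u$, such that:*

*(i) $\psi_u\le4e^u\tau$, and $\varepsilon_u:=\|\xi_\psi-\xi_u\|^2=o(1/u)$ as $u\to\infty$;*

*(ii) there are normal states $\alpha,\beta$ and $t'\in[0,t]$ with*
$$(1-2t)\psi+2t\alpha=(1-t')\psi_u+t'\beta,\qquad t'S(\beta,\tau)\le t.$$

**Proof.** By (2), the nonincreasing function $T=T_{\psi,\tau}$ is integrable on $[0,\infty)$, so $T(u)=o(1/u)$. Decompose $\xi_\psi=v+w$ by Lemma 3.1 at level $u$, and put $\xi_u=v/\|v\|$. For large $u$ we have $\|v\|\ge1/2$ and $\varepsilon_u\le4T(u)$. This proves (i).

If $\varepsilon_u=0$, take $\alpha=\beta=\psi$ and $t'=0$. Otherwise put
$$\beta=\omega_{\xi_\psi-\xi_u}/\varepsilon_u,\qquad t'=\varepsilon_u/(t+\varepsilon_u).$$
By (3), $(1-t)\psi\le\psi_u+(\varepsilon_u/t)\beta$. For large $u$ we have $t'\le t$, and therefore
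$$(1-t')\psi_u+t'\beta\ge(1-t')(1-t)\psi\ge(1-2t)\psi .$$
This defines $\alpha$.

Again by (3), $\varepsilon_u\beta\le2\psi+8e^u\tau$. For $y\ge u+\log(16/\varepsilon_u)$ it follows that
$$T_{\beta,\tau}(y)\le\frac2{\varepsilon_u}\,T\big(y+\log(\varepsilon_u/4)\big).$$
Now (2) gives
$$\varepsilon_uS(\beta,\tau)\le\varepsilon_u\big(1+u+\log(16/\varepsilon_u)\big)+2\int_u^\infty T\longrightarrow0 .$$
Since $t'\le\varepsilon_u/t$, assertion (ii) follows. $\Box$

We come to the main estimate.

**Proposition 3.4.** *Let $S(\psi,\tau)<\infty$, $0<c\le1$ and $\eta>0$. There are $\kappa>0$ and $n_0$, depending only on these data, with the following property. For $n\ge n_0$ and every nonempty convex $(\tau,c)$-stable set $F\subseteq\mathcal S(\mathcal M^{(n)})$, there is a test $a$ with*
$$\sup_{\sigma\in F}\sigma(a)\le e^{-S(\psi^{\otimes n},F)+\eta n}$$
*and*
$$(\chi_1\otimes\dots\otimes\chi_n)(1-a)\le e^{-\kappa n}\quad\text{whenever all }\|\chi_i-\psi\|\le\kappa .$$

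**Proof.** For a normal state $\rho$ on $\mathcal M^K$, put $D(\rho)=\inf_{\sigma\in F}S(\rho,\sigma_K)$. This functional decreases under restriction. It is convex because $F$ is, and it inherits inequality (1). Stability gives, for $I$ disjoint from $K$,
$$D(\rho\otimes\chi^{\otimes I})\le D(\rho)+|I|\big(S(\chi,\tau)+\log(1/c)\big).\tag{4}$$
Put $\Lambda=S(\psi,\tau)+\log(1/c)$ and $f=D(\psi^{\otimes n})$. By (4), $f\le\Lambda n$.

*Step 1: Choice of constants.* Choose $0<t<1/4$ with
$$5t\Lambda+h(2t)+t\big(1+\log(1/c)\big)<\eta/2.\tag{5}$$
Let $x$ be as in Lemma 2.3 and put $A=(3+\log(1/t))/\log(1/x)$. With the notation of Lemma 3.3, put
$$\delta=16\varepsilon_u+u^{-2},\qquad C=4e^u/c .$$
Then $\delta\log C\to0$ as $u\to\infty$. We can therefore fix $u$ so large that $A\delta<1/4$, $\delta(2+\log(1/t))<t^2$, and
$$2A\delta\log2+2h(A\delta)+\delta\big(2+\log(1/t)\big)+A\delta\log C<\eta/4.\tag{6}$$
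Put $\ell=\lceil A\delta n\rceil$ and $\vartheta=t^{\delta n}e^{-2\delta n}$. Then
$$x^\ell\le\vartheta e^{-\delta n},\qquad\vartheta\ge e^{-t^2n}.$$
From now on, "large $n$" refers only to these constants.

On $\mathcal H^{\otimes n}\otimes\mathbb C^m$, with $m$ arbitrary, let $P_i$ be the projection onto $\xi_u$ at site $i$. Put $Q_i=1-P_i$, and write $P_I,Q_I$ for the products over $i\in I$. The operator $N_K=\sum_{i\in K}Q_i$ counts the defects in $K$. Let $\Pi$ be the spectral projection of $N_{[n]}$ for $[0,\delta n]$.

Steps 2–4 prove the following statement.

**Claim.** *Let $n$ be large, $b\ge0$ and $\sigma\in F$. If a vector $v$ satisfies*
$$\|v\|\le2,\qquad\omega_v\le e^b\sigma\ \text{ on }\mathcal M^{(n)},\qquad\|\Pi v\|\ge e^{-\delta n},$$
*then $f<b+\eta n$.*

*Step 2: Removing the defects.* The vectors $v_J=Q_JP_{[n]\setminus J}v$ are orthogonal and sum to $v$. Take the polynomial and the random partition of Lemma 2.3, and put
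$$g=P_KP_Lv=\sum_{J\subseteq E}v_J,\qquad g'=q(N_K)P_Lv=\sum_{J\cap L=\emptyset}q(|J\cap K|)\,v_J .$$
Then
$$\mathbb E\|g\|^2=\sum_Jt^{|J|}\|v_J\|^2\ge\vartheta,\qquad\mathbb E\|g'-g\|^2\le4x^\ell\le4\vartheta e^{-\delta n}.$$
By Hoeffding's inequality, $|K|<(1-3t)n$ has probability at most $e^{-2t^2n}$. Thus, for large $n$,
$$\mathbb E\Big[\|g\|^2\mathbf 1_{|K|\ge(1-3t)n}-n\|g'-g\|^2\Big]\ge\vartheta-4e^{-2t^2n}-4n\vartheta e^{-\delta n}\ge\vartheta/2 .$$
We may therefore fix a partition for which
$$|K|\ge(1-3t)n,\qquad\|g\|^2\ge\vartheta/2,\qquad\|g'-g\|^2\le\|g\|^2/n.\tag{7}$$
The unit vector $g/\|g\|$ implements $\psi_u^{\otimes K}$ on $\mathcal M^K$.

*Step 3: The entropy of $\psi_u^{\otimes K}$.* We have $\binom{N_K}j=\sum_{I\subseteq K,\,|I|=j}Q_I$. Expanding each $Q_I$ gives
$$q(N_K)=\sum_{I\subseteq K,\ |I|\le\ell}d_IP_I,\qquad\sum_I|d_I|\le\Gamma:=(\ell+1)2^\ell e^{nh(\ell/n)}.$$
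The vector $P_IP_Lv$ has $\xi_u^{\otimes I}$ as a tensor factor, and the projection $P_IP_L$ commutes with $\mathcal M^{K\setminus I}$. Hence, on $\mathcal M^K$,
$$\omega_{P_IP_Lv}\le e^b\,\psi_u^{\otimes I}\otimes\sigma_{K\setminus I}\le e^bC^\ell\,\sigma^I_K$$
for some $\sigma^I\in F$. The last inequality uses Lemma 3.3(i) and stability.

By (3), (7) and convexity of $F$, there is $\sigma'\in F$ such that, on $\mathcal M^K$,
$$\omega_{g'/\|g\|}\le e^{b'}\sigma'_K,\qquad b'=b+\log(2\Gamma^2C^\ell/\vartheta).$$
As $n\to\infty$, the quotient $(b'-b)/n$ tends to the left side of (6).

Stability also provides $\sigma''\in F$ with $\psi_u^{\otimes K}\le C^n\sigma''_K$. As in [15, Lemma 3.3], we mix the two states and put $\bar\sigma=(\sigma'+\sigma'')/2$. By (3) and (7), the function $T_{\psi_u^{\otimes K},\bar\sigma_K}(y)$ is at most $2/n$ for $y\ge b'+\log4$. It vanishes for $y\ge n\log C+\log2$. So (2) and (6) give, for large $n$,
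$$D(\psi_u^{\otimes K})\le b'+2\log C+5\le b+\eta n/4.\tag{8}$$

*Step 4: Return to $\psi$.* We use the two-decomposition argument of Alicki, Fannes and Winter [25]. Let $\nu$ be the state which Lemma 3.3(ii) expresses in two ways.

Expand $\nu^{\otimes K}$ using $\nu=(1-2t)\psi+2t\alpha$. Apply (1) and discard the sites carrying $\alpha$. On average at most $2tn$ sites are discarded, and at most $3tn$ sites lie outside $K$. Thus (4) gives
$$D(\nu^{\otimes K})\ge f-5t\Lambda n-nh(2t).$$
Now expand using $\nu=(1-t')\psi_u+t'\beta$. Convexity, (4) and monotonicity give
$$D(\nu^{\otimes K})\le D(\psi_u^{\otimes K})+t'n\big(S(\beta,\tau)+\log(1/c)\big)\le D(\psi_u^{\otimes K})+tn\big(1+\log(1/c)\big).$$
Together with (5) and (8), these inequalities yield $f\le b+3\eta n/4$. The Claim is proved.

*Step 5: The test.* Put $b=f-\eta n$ and $\kappa=\delta/16$. If $b\le0$, take $a=1$. Assume $b>0$, and let $\mathcal C$ be the convex hull of the product states in the statement.

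If $\|\chi-\psi\|\le\kappa$, then $\|\xi_\chi-\xi_u\|^2\le\delta/4$. A state $\rho=\sum_{j=1}^m\lambda_j\bigotimes_i\chi_{ji}$ in $\mathcal C$ is implemented by
$$\zeta=\sum_j\sqrt{\lambda_j}\,\Big(\bigotimes_i\xi_{\chi_{ji}}\Big)\otimes e_j\in\mathcal H^{\otimes n}\otimes\mathbb C^m,$$
where $(e_j)$ is an orthonormal basis. This vector satisfies
$$\|(1-\Pi)\zeta\|^2\le e^{-\delta n}\langle\zeta,e^{N_{[n]}}\zeta\rangle\le e^{-\delta n}\big(1+(e-1)\delta/4\big)^n\le e^{-\delta n/2}.$$

Given $\sigma\in F$, decompose $\zeta=v+w$ by Lemma 3.1 at level $b$. Then $\|v\|\le2$. Since $f=b+\eta n$, the Claim forces $\|\Pi v\|<e^{-\delta n}$. Therefore
$$1\le|\langle\zeta,v\rangle|+\|w\|\le3e^{-\delta n/4}+T_{\rho,\sigma}(b)^{1/2}.$$
For large $n$ this implies
$$\min_{0\le a\le1}\big(\rho(1-a)+e^b\sigma(a)\big)=1-T_{\rho,\sigma}(b)\le6e^{-\delta n/4}\le e^{-\kappa n}.$$
The expression being minimised is affine and continuous in $(\rho,\sigma)\in\mathcal C\times F$. It is also affine and $\sigma$-weakly continuous on the compact convex set of tests. Sion's minimax theorem [26] gives one test for which the bound holds for all $\rho$ and $\sigma$. $\Box$

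The constants do not depend on $F$, and this lets us allow corrupted sites.

**Proposition 3.5.** *Let $\psi$ be $\Phi$-regular and let $\eta>0$. There are $\delta>0$ and projections $p_n$ such that, for all large $n$,*
$$\Phi_n(p_n)\le e^{-S(\psi^{\otimes n},\Phi_n)+\eta n},\qquad\rho(1-p_n)\le e^{-\delta n}\quad\text{for all }\rho\in\mathcal P_n(\psi,\delta).$$

**Proof.** Let $\tau,c$ witness regularity and let $\Lambda$ be as above. Take $\kappa$ from Proposition 3.4 for $\eta/4$. Choose $0<\delta<\min(\kappa/2,\eta/4,1/2)$ with $h(\delta)+\delta\Lambda\le\eta/2$.

For $|K|\ge(1-\delta)n$, the restrictions of $\Phi_n$ to $\mathcal M^K$ form a convex $(\tau,c)$-stable set. Proposition 3.4 supplies a test $a_K\in\mathcal M^K$ for this set, and (4) shows that
$$\Phi_n(a_K)\le\exp\big(-S(\psi^{\otimes n},\Phi_n)+\delta\Lambda n+\eta n/4\big).$$
There are at most $e^{nh(\delta)}$ such sets $K$. Apply Lemma 3.2 with all weights equal to $e^{\eta n/4}$. The resulting projection satisfies the first inequality. Its error on $\mathcal P_n(\psi,\delta)$ is at most $2e^{-\eta n/4}+2e^{-\kappa n/2}$, which is below $e^{-\delta n}$ for large $n$. $\Box$

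**Proof of Theorem 2.2.**

*1. The lower bound on the reference weight (part 2).* In case (b) there is nothing to prove if $S(\psi,\varphi)=\infty$, and otherwise $\psi$ is regular with $\tau=\varphi$. So assume that $\psi$ is regular, and put $f_n=S(\psi^{\otimes n},\Phi_n)=O(n)$.

Suppose that there are $\epsilon,\gamma>0$ such that, for infinitely many $n$,
$$\psi^{\otimes n}(a_n)\ge\epsilon,\qquad\Phi_n(a_n)\le e^{-f_n-2\gamma n}.$$
Take $p_n$ from Proposition 3.5 with $\eta=\epsilon\gamma/4$. For large $n$ of this kind and any $\sigma\in\Phi_n$, the tests $p_n$ and $a_n$ give, respectively,
$$T_{\psi^{\otimes n},\sigma}(y)\ge1-e^{-\delta n}-e^{y-f_n+\eta n}\qquad(0\le y\le f_n-\eta n),$$
$$T_{\psi^{\otimes n},\sigma}(y)\ge\epsilon/2\qquad(f_n\le y\le f_n+\gamma n).$$
By (2),
$$S(\psi^{\otimes n},\sigma)\ge f_n-\eta n-2+\epsilon\gamma n/2=f_n+\epsilon\gamma n/4-2 .$$
Taking the infimum over $\sigma$ gives a contradiction for large $n$.

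*2. The upper bound (part 1).* For each $\psi\in\Psi$ there are $\gamma,\delta>0$ and tests $a_n$ such that, for all large $n$,
$$\Phi_n(a_n)\le e^{-n(r+\gamma)},\qquad\rho(1-a_n)\le e^{-\delta n}\quad\text{for all }\rho\in\mathcal P_n(\psi,\delta).\tag{9}$$
For regular $\psi$ this follows from Proposition 3.5.

It remains to verify (9) in case (b) when $S(\psi,\varphi)=\infty$. Put $\varphi_t=(1-t)\varphi+t\psi$. Then $S(\psi,\varphi_t)$ is finite, and it tends to infinity as $t\to0$ by lower semicontinuity. Choose $t$ with $S(\psi,\varphi_t)+\log(1-t)>r$. Apply Proposition 3.5 to the reference $\varphi_t^{\otimes n}$, and use $\varphi^{\otimes n}\le(1-t)^{-n}\varphi_t^{\otimes n}$.

The open balls of radius $\delta/2$ around the states $\psi\in\Psi$ cover $\Psi$. By separability, countably many of them suffice. Denote their centres by $\psi_j$, $j\ge1$, and the corresponding data by $\gamma_j,\delta_j,a_{j,n}$. Let (9) hold for $\psi_j$ when $n\ge n_j$.

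Apply Lemma 3.2 to the tests $a_{j,n}$ with $\max(j,n_j)\le n$, using the weights $2^{-j}e^{\gamma_jn}$. If there are no such tests, put $p_n=0$. Then
$$\Phi_n(p_n)\le\sum_j2^{-j}e^{-nr}\le e^{-nr}.$$
If $\psi$ lies in the $j$-th ball and $0<\delta'<\min(\gamma_j,\delta_j/2)$, then $\mathcal P_n(\psi,\delta')\subseteq\mathcal P_n(\psi_j,\delta_j)$. For large $n$, the error on this set is at most
$$2^{j+1}e^{-\gamma_jn}+2e^{-\delta_jn}\le e^{-\delta'n}.$$
So $(p_n)$ is robustly typical for $\psi$.

*3. The limiting rate (part 3).* If $s(\Psi,\Phi)=0$, take $p_n=1$. Otherwise write $\Psi$ as an increasing union of compact sets $\Psi_k$, and choose $0\le r_k<s(\Psi,\Phi)$ with $r_k\to s(\Psi,\Phi)$.

Let $p_n^{(k)}$ be given by part 1 for $r_k$. By compactness, there are $n_1<n_2<\dots$ such that
$$\psi^{\otimes n}(p_n^{(k)})\ge1-1/k\qquad(\psi\in\Psi_k,\ n\ge n_k).$$
Put $p_n=p_n^{(k)}$ for $n_k\le n<n_{k+1}$. This sequence is typical for every $\psi\in\Psi$, and its rate is at least $s(\Psi,\Phi)$. Part 2 gives equality. $\Box$

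## 4 Three examples

**1.** The literal statement of Theorem 2.1 fails for every reference state of infinite rank. Let $\mathcal M$ be the algebra of bounded operators on a separable Hilbert space, let $\varphi$ have infinite rank, and fix $0<R<\infty$. Put
$$\Psi=\{\psi:S(\psi,\varphi)=R\},\qquad X=\{\psi:S(\psi,\varphi)\le R\}.$$
By lower semicontinuity, $X$ is a complete metric space and $\Psi$ is a $G_\delta$ subset of it.

The set $\Psi$ is also dense in $X$. Indeed, let $S(\chi,\varphi)<R$, and let $\beta_k$ be eigenstates of $\varphi$ for which $L_k=S(\beta_k,\varphi)$ is finite and tends to infinity. The function $t\mapsto S((1-t)\chi+t\beta_k,\varphi)$ is finite, convex and lower semicontinuous on $[0,1]$, hence continuous. By (1) it is at least $tL_k-\log2$. For large $k$ it therefore takes the value $R$ at some $t\le(R+\log2)/L_k$.

Suppose that $\psi^{\otimes n}(p_n)\to1$ for all $\psi\in\Psi$. The closed sets
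$$X_m=\{\psi\in X:\psi^{\otimes n}(p_n)\ge1/2\text{ for all }n\ge m\}$$
cover $\Psi$. By Baire's theorem, one of them has an interior point relative to $X$. Mixing this point slightly with $\varphi$ gives $\chi\in X_m$ with $S(\chi,\varphi)<R$. Part 2 of Theorem 2.2, applied to $\{\chi\}$, yields
$$\limsup_n\,-\tfrac1n\log\varphi^{\otimes n}(p_n)\le S(\chi,\varphi)<R.$$
Thus every rate below $R$ is attained, but $R$ is not.

**2.** Separability cannot be omitted. Let $G$ be an uncountable set, let $\varphi$ be the uniform product measure on $\{-1,1\}^G$, and put $\mathcal M=L^\infty(\varphi)$. For $i\in G$, let $\psi_i$ have density $1+x_i$, where $x_i$ is the $i$-th coordinate. Then $S(\psi_i,\varphi)=\log2$.

Any sequence of projections depends on only countably many coordinates. For every other $i$ we have $\psi_i^{\otimes n}(p_n)=\varphi^{\otimes n}(p_n)$ for all $n$. Hence no positive rate is attainable for $\Psi=\{\psi_i:i\in G\}$.

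**3.** For composite references, finite entropy cannot be omitted, even when $\Psi$ is a single state. Let $\mathcal M=\ell^\infty(\mathbb N_0)$, and let $\Phi_n$ consist of the distributions on $\mathbb N_0^n$ with $\mathbb E\,e^{x_i}\le2$ for all $i$. This family is closed and convex, and it contains faithful states. It is also closed under tensor products, restrictions and permutations. Take
$$\psi(k)\propto\frac1{(k+2)^2\log(k+2)}.$$
This distribution has infinite mean. The Gibbs variational inequality, applied to truncations of $x$, gives $S(\psi,\tau)=\infty$ for every $\tau\in\Phi_1$. By monotonicity, $s(\psi,\Phi)=\infty$.

On the other hand, $\psi(x>m)=O(1/(m\log m))$. Put $m_n=n/\sqrt{\log n}$. The event $B_n=\{\max_ix_i\le m_n\}$ then has $\psi^{\otimes n}$-probability tending to one. The distribution
$$\sigma_n=e^{-m_n}\,\psi^{\otimes n}(\,\cdot\mid B_n)+(1-e^{-m_n})\,\delta_{(0,\dots,0)}$$
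belongs to $\Phi_n$. If $\psi^{\otimes n}(p_n)\to1$, then $\sigma_n(p_n)\ge(1-o(1))e^{-m_n}$. The best separation rate is therefore zero, although the regularised relative entropy is infinite. In particular, the generalised Stein lemma can fail in the case left aside in [15, Section 4].

## References

[1] I. Bjelaković, J.-D. Deuschel, T. Krüger, R. Seiler, R. Siegmund-Schultze, A. Szkoła, *A quantum version of Sanov's theorem*, Commun. Math. Phys. 260 (2005).

[2] I. Bjelaković, J.-D. Deuschel, T. Krüger, R. Seiler, R. Siegmund-Schultze, A. Szkoła, *Typical support and Sanov large deviations of correlated states*, Commun. Math. Phys. 279 (2008).

[3] F. Hiai, D. Petz, *The proper formula for relative entropy and its asymptotics in quantum probability*, Commun. Math. Phys. 143 (1991).

[4] T. Ogawa, H. Nagaoka, *Strong converse and Stein's lemma in quantum hypothesis testing*, IEEE Trans. Inf. Theory 46 (2000).

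[5] M. Hayashi, *Optimal sequence of quantum measurements in the sense of Stein's lemma in quantum hypothesis testing*, J. Phys. A 35 (2002).

[6] J. Nötzel, *Hypothesis testing on invariant subspaces of the symmetric group, part I*, J. Phys. A 47 (2014).

[7] F. G. S. L. Brandão, M. B. Plenio, *A generalization of quantum Stein's lemma*, Commun. Math. Phys. 295 (2010).

[8] M. Hayashi, H. Yamasaki, *The generalized quantum Stein's lemma and the second law of quantum resource theories*, Nature Physics 21 (2025).

[9] L. Lami, *A solution of the generalized quantum Stein's lemma*, IEEE Trans. Inf. Theory 71 (2025).

[10] L. Lami, B. Regula, R. Takagi, *Universal quantum resource distillation via composite generalised quantum Stein's lemma*, arXiv:2605.15174.

[11] G. Mazzola, D. Sutter, R. Renner, *Robust generalized quantum Stein's lemma*, arXiv:2605.16500.

[12] F. Girardi, K.-Y. Lee, M. Hayashi, L. Lami, *Generalised quantum Stein's lemma more robust than ever*, arXiv:2609.17309.

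[13] B. Bergh, N. LaRacuente, *Maximally universal quantum protocols*, arXiv:2612.39635.

[14] D. Grinko, L. Lami, *Sample complexity of quantum resource testing via one-shot quantum blurring*, arXiv:2607.24712.

[15] L. Gao, *A generalized quantum Stein lemma on von Neumann algebras*, arXiv:2610.02134.

[16] L. Lami, *A doubly composite Chernoff–Stein lemma and its applications*, arXiv:2510.06342.

[17] H. Buhrman, R. Cleve, R. de Wolf, C. Zalka, *Bounds for small-error and zero-error quantum algorithms*, Proc. FOCS 1999.

[18] M. Ohya, D. Petz, *Quantum Entropy and Its Use*, Springer, 1993.

[19] P. E. Frenkel, *Integral formula for quantum relative entropy implies data processing inequality*, Quantum 7 (2023), 1102.

[20] R. Correa da Silva, M. B. Fröb, G. Lechner, L. Sangaletti, *Integral representations of f-divergences for general von Neumann algebras*, arXiv:2607.05195.

[21] G. Koßmann, R. Schwonnek, P.-C. Liu, H.-C. Cheng, *Device-independent quantum key distribution in the commuting operator framework*, arXiv:2607.03579.

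[22] U. Haagerup, *The standard form of von Neumann algebras*, Math. Scand. 37 (1975).

[23] N. Datta, R. Renner, *Smooth entropies and the quantum information spectrum*, IEEE Trans. Inf. Theory 55 (2009).

[24] A. W. Harrow, C. Y.-Y. Lin, A. Montanaro, *Sequential measurements, disturbance and property testing*, Proc. SODA 2017.

[25] A. Winter, *Tight uniform continuity bounds for quantum entropies*, Commun. Math. Phys. 347 (2016).

[26] M. Sion, *On general minimax theorems*, Pacific J. Math. 8 (1958).
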